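\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\ltwo}{\mathbb{L}^2}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\done}{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Consistency of Fisher-Rao Registration\\ Using a Monotone Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Srivastava, Wu, Kurtek,
Klassen and Marron that Fisher-Rao registration recovers a signal from
randomly warped, scaled and translated copies of it. The hard step is the
convergence of the Karcher mean of the warping functions, which lies on an
infinite-dimensional sphere. Because $\theta/\sin\theta$ is increasing, the
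error of this mean is at most a constant times the error of one ordinary
average of bounded vectors. This observation replaces the weak compactness
and empirical process arguments otherwise used for that step. The mean of
the orbits is found by averaging a quadratic polynomial. The proof is
self-contained and places no bound on the size of the warpings.
\end{abstract}

\section{Introduction}

When repeated recordings of a signal run on different clocks, their pointwise
average blurs its peaks and valleys. A basic model for such data is
\begin{equation}\label{eq:model}
f_i=c_i\,(g\circ\gamma_i)+e_i,\qquad i=1,\dots,n,
\end{equation}
with an unknown signal $g$, time warpings $\gamma_i$, scales $c_i>0$ and real
constants $e_i$. Srivastava et al.\ \cite{SWKKM} align the $f_i$ to a
template built from the Fisher-Rao metric. Their main result, stated in three
parts as Theorems 1--3 of \cite{SWKKM}, is that this procedure estimates $g$
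consistently; see also \cite{KSW}. This paper has two goals:
\begin{enumerate}
\item {\bf Stability of the Mean Warping} (Section 3): to control the Karcher
mean of warping functions by a linear average.
\item {\bf Recovery of the Signal} (Section 4): to deduce all three parts of
the consistency theorem, without assuming any lemma of \cite{SWKKM} or any
result about means on curved spaces.
\end{enumerate}

\subsection{Past Techniques}

The argument in \cite{SWKKM} first identifies the mean orbit, by choosing an
optimal warping for each competing orbit and showing that scaling does not
change it. The existence of that warping is assumed. The argument then uses,
without proof, that the sample Karcher mean of the warpings exists as a
diffeomorphism, that it converges to the population mean, and that this limit
passes through inversion and through the group action. The convergence is the
substantial point, since the space of warpings is positively curved, is not
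complete and is not locally compact.

The most direct completion we know uses the work of Dai \cite[Theorem 3.1 and
Proposition 3.1]{Dai} on distributions whose support in the Hilbert sphere has
diameter at most $\pi/2$. There, existence of the mean comes from the
Banach--Alaoglu theorem, uniqueness from convexity of the distance, and
consistency from M-estimation and empirical process theory. One must still
check that the mean represents a diffeomorphism. Existence and uniqueness of
mean warpings are also studied in \cite{COJS}.

A second approach uses comparison geometry. Yokota \cite{Yokota} proves
existence and uniqueness of barycenters in CAT(1) spaces, and Sch\"otz
\cite{Schotz} and Boukhateb, Brunel and Stromme \cite{BBS} prove
finite-sample error bounds. These results apply to much more general spaces,
but they require the data to lie in a ball of radius less than $\pi/2$.
Random warpings need not do so, as we show at the end of Section 4. Le Gouic
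et al.\ \cite{LPRS} obtain rates under conditions on the extendibility of
geodesics.

\subsection{Proposed Approach}

We work in the linear space $\ltwo$ that contains the sphere. The familiar
first-order condition for a spherical mean gives a data point at angle
$\theta$ the weight $\theta/\sin\theta$ \cite{BF,SWKKM}. Moving towards a
data point lowers its weight, so the weighted average of the data is a
decreasing map of the base point, in the sense of monotone operators. Two
first-order conditions can then be subtracted, and the result is the error
bound we need.

Several ingredients are borrowed. Subtracting two variational inequalities is
a classical device \cite{LS}. Comparing an empirical barycenter with a linear
average formed at the population barycenter is the strategy of \cite{LPRS}.
The monotonicity of $\theta/\sin\theta$ is used in \cite{BBS} within the proof
of a four-point inequality. Reductions of a sample mean to the convex hull or
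the span of the data appear in \cite{BF,Tavakoli}. The expansion of the square
in Theorem \ref{th:orbit}, the equivariance in Lemma \ref{lem:exist}, the
cumulative variation in Lemma \ref{lem:align} (see also \cite{CP}) and the
tracking of warpings through the algorithm all follow \cite{SWKKM}. The
contribution here is the short route through Corollary \ref{cor:stable},
together with the identity (\ref{eq:pyth}), which needs no optimal warping.

\section{Function Representation and Metric}

We recall the setting of \cite{SWKKM}. Let $\|\cdot\|$ and
$\inner{\cdot}{\cdot}$ be the norm and inner product of
$\ltwo=\ltwo([0,1],\mathbb{R})$. Let $\Gamma$ be the group of increasing $C^k$
diffeomorphisms of $[0,1]$, with identity $\gamma_{id}$. Any fixed
$1\le k\le\infty$ will do.

\subsection{Functions and Their Orbits}

An absolutely continuous $f$ has the square-root velocity function (SRVF)
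$q=\operatorname{sign}(\dot f)|\dot f|^{1/2}\in\ltwo$. By the chain rule,
$f\circ\gamma$ has SRVF $(q,\gamma):=(q\circ\gamma)\sqrt{\dot\gamma}$. This is
linear in $q$, and the chain rule and a change of variable give
\begin{equation}\label{eq:action}
((q,\alpha),\gamma)=(q,\alpha\circ\gamma),\qquad \|(q,\gamma)\|=\|q\|.
\end{equation}
The orbit $[q]$ is the closure of $\{(q,\gamma):\gamma\in\Gamma\}$. The set
$\mathcal S$ of orbits carries the elastic distance
\[
d([p],[q])=\inf_{\gamma\in\Gamma}\|p-(q,\gamma)\|.
\]
By (\ref{eq:action}), this is the $\ltwo$ distance between the sets $[p]$ and
$[q]$. If it vanishes, then $p\in[q]$ and $q\in[p]$, so $[p]=[q]$.

\subsection{Warping Functions}

The map $\gamma\mapsto\psi_\gamma=\sqrt{\dot\gamma}$ identifies $\Gamma$ with
the set $\Psi$ of strictly positive $C^{k-1}$ functions of unit norm. It sends
$\gamma_{id}$ to the constant function $\one$. The Fisher-Rao distance is
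$d_{FR}(\alpha,\gamma)=\arccos\inner{\psi_\alpha}{\psi_\gamma}$. We use two
evident properties of $\Psi$. Inner products of its elements lie in $(0,1]$.
A nonzero combination of its elements with nonnegative coefficients, divided
by its norm, is again in $\Psi$.

\section{Karcher Mean and Function Alignment}

\subsection{Karcher Mean of Warping Functions}

\begin{definition}
A Karcher mean of a Borel probability measure $P$ on $\Psi$ is a local
minimizer in $\Psi$ of
\[
F_P(x)=\int\arccos^2\inner{x}{y}\,P(dy).
\]
A Karcher mean of finitely many points is one of their empirical measure.
Means in $\Gamma$ are defined through the identification with $\Psi$.
\end{definition}
Global minimizers are included, so our results hold under either convention.

Define $w$ on $[0,1]$ by $w(\cos\theta)=\theta/\sin\theta$ for
$0<\theta\le\pi/2$ and $w(1)=1$. It is continuous, and $(\arccos^2)'=-2w$.
Since the sine is concave on $[0,\pi/2]$, the function $w$ decreases from
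$\pi/2$ to $1$. For $x\in\Psi$, set
\[
A_P(x)=\int w(\inner{x}{y})\,y\,P(dy)\in\ltwo,\qquad
\lambda_P(x)=\inner{A_P(x)}{x}>0.
\]

\begin{lemma}\label{lem:two}
Let $m,x\in\Psi$.
\begin{enumerate}
\item[(a)] $\inner{A_P(m)}{m-x}\le\inner{A_P(x)}{m-x}$.
\item[(b)] If $m$ is a Karcher mean of $P$, then
$\inner{A_P(m)}{m-x}\ge\frac12\lambda_P(m)\|m-x\|^2$.
\end{enumerate}
\end{lemma}
Part (a) says that $w$ decreases, and part (b) is the first-derivative test.
All four lemmas of the paper are proved in the appendix. The next statement
is the main step.

\begin{corollary}\label{cor:stable}
If $m$ is a Karcher mean of $P$ and $m'$ is a Karcher mean of $Q$, then
\[
\|m-m'\|\le\frac{2}{\lambda_P(m)}\,\|A_P(m)-A_Q(m)\|.
\]
\end{corollary}
{\bf Proof:} Parts (a) and (b), applied to $Q$, give
$\inner{A_Q(m)}{m-m'}\le\inner{A_Q(m')}{m-m'}\le0$. Together with (b) for $P$,
this yields
\[
\tfrac12\lambda_P(m)\|m-m'\|^2\le\inner{A_P(m)-A_Q(m)}{m-m'}.
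\]
Now apply the Cauchy--Schwarz inequality. \done

Both averages in the bound are evaluated at the same point $m$. For this
reason no uniform law of large numbers will be needed. Taking $Q=P$ shows that
a measure has at most one Karcher mean. For samples, we also need existence.

\begin{lemma}\label{lem:exist}
Any $\alpha_1,\dots,\alpha_n\in\Gamma$ have exactly one Karcher mean
$\bar\alpha\in\Gamma$, and it is a global minimizer. For $\gamma\in\Gamma$,
the Karcher mean of $\{\alpha_i\circ\gamma\}$ is $\bar\alpha\circ\gamma$.
\end{lemma}

\subsection{Alignment Algorithm}

The estimator of \cite{SWKKM} is defined by the following minimizations.

\medskip\noindent
{\bf Alignment Algorithm}: The input is $f_1,\dots,f_n$, with SRVFs
$q_1,\dots,q_n$.
\begin{enumerate}
\item Find the mean orbit $[\mu]_n$, which minimizes $\sum_i d([q_i],[q])^2$
over $[q]\in\mathcal S$. Choose a representative $\mu$ of it.
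\item Find $\tilde\gamma_i=\argmin_{\gamma\in\Gamma}\|\mu-(q_i,\gamma)\|$ and
the Karcher mean $\bar\gamma_n$ of $\{\tilde\gamma_i\}$. The template, or
center of the orbit, is $\mu_n=(\mu,\bar\gamma_n^{-1})$.
\item Find $\gamma_i^*=\argmin_{\gamma\in\Gamma}\|\mu_n-(q_i,\gamma)\|$. The
aligned functions are $\tilde f_i=f_i\circ\gamma_i^*$.
\end{enumerate}

\section{Signal Estimation and Estimator Consistency}

Let the data follow (\ref{eq:model}), where $g$ is absolutely continuous with
SRVF $q_g$ and $\gamma_i\in\Gamma$. Put $s_i=\sqrt{c_i}$, so that
$q_i=s_i(q_g,\gamma_i)$. Write $\bar s,\bar c,\bar e$ for the averages of
$s_i,c_i,e_i$ over $i\le n$. The theorems are numbered as in \cite{SWKKM}.
The first is deterministic.

\begin{theorem}\label{th:orbit}
For every $q\in\ltwo$,
\begin{equation}\label{eq:pyth}
\frac1n\sum_{i=1}^n d([q_i],[q])^2
=d([\bar s q_g],[q])^2+(\bar c-\bar s^2)\|q_g\|^2 .
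\end{equation}
Hence $[\mu]_n=\bar s[q_g]$ is the unique global minimizer of the left side,
and there is no other local minimizer.
\end{theorem}
{\bf Proof:} Let $M=\sup_\gamma\inner{q_g}{(q,\gamma)}$. By (\ref{eq:action}),
for every $s>0$,
\[
d([sq_g],[q])^2=s^2\|q_g\|^2-2sM+\|q\|^2 .
\]
Since $[q_i]=[s_iq_g]$, averaging over $s=s_1,\dots,s_n$ and comparing with
$s=\bar s$ gives (\ref{eq:pyth}), and with it the global minimizer.

To exclude other local minimizers, let $\delta=d([\bar sq_g],[q])>0$ and
$0<t<1/2$. Choose $u\in[\bar sq_g]$ with $\|u-q\|<\delta/(1-t)$. The point
$q+t(u-q)$ is within $2t\delta$ of $q$. Its distance to $u$ is less than
$\delta$, so its orbit has a smaller cost than $[q]$. \done

Next we solve the alignment problems in Steps 2 and 3.

\begin{lemma}\label{lem:align}
Suppose $\dot g\ne0$ almost everywhere, and let $\alpha\in\Gamma$. The unique
minimizer of $\|\bar s(q_g,\alpha)-(q_i,\gamma)\|$ over $\gamma\in\Gamma$ is
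$\gamma_i^{-1}\circ\alpha$.
\end{lemma}

The last lemma lets us pass to the limit.

\begin{lemma}\label{lem:cont}
If $\beta_n\in\Gamma$ and $\|\psi_{\beta_n}-\one\|\to0$, then
$(q,\beta_n^{-1})\to q$ in $\ltwo$ for every $q\in\ltwo$, and
$h\circ\beta_n^{-1}\to h$ uniformly for every continuous $h$.
\end{lemma}

We now make explicit the sampling conventions behind the population means in
\cite{SWKKM}. Each of the sequences $(\gamma_i^{-1})$, $(c_i)$ and $(e_i)$ is
i.i.d., the first with values in $(\Gamma,d_{FR})$. The three sequences may
depend on one another. The expectations appearing in a statement are taken to
be finite; note that $E(\bar s)=E\sqrt{c_1}$, $E(\bar c)=Ec_1$ and
$E(\bar e)=Ee_1$.

\begin{theorem}\label{th:center}
Suppose that $\dot g\neq0$ almost everywhere and that $\gamma_{id}$ is a
Karcher mean of the law of $\gamma_1^{-1}$. In Step 1 take any representative
$\mu=\bar s(q_g,\gamma_0)$, where $\gamma_0\in\Gamma$ may depend on $n$ and on
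the data. Then, almost surely, $\mu_n\to E(\bar s)\,q_g$ in $\ltwo$.
\end{theorem}
{\bf Proof:} Let $\beta_n$ be the Karcher mean of
$\gamma_1^{-1},\dots,\gamma_n^{-1}$. Lemma \ref{lem:align} gives
$\tilde\gamma_i=\gamma_i^{-1}\circ\gamma_0$, and then Lemma \ref{lem:exist}
gives $\bar\gamma_n=\beta_n\circ\gamma_0$. Thus $\gamma_0$ cancels:
\begin{equation}\label{eq:template}
\mu_n=\bar s\,(q_g,\beta_n^{-1}).
\end{equation}
Let $y_i=\psi_{\gamma_i^{-1}}$, let $P$ be their common law, and put
$Z_i=w(\inner{\one}{y_i})\,y_i$. Apply Corollary \ref{cor:stable} with
$m=\one$ and with $Q$ the empirical measure of $y_1,\dots,y_n$:
\begin{equation}\label{eq:bound}
\|\psi_{\beta_n}-\one\|\le\frac{2\,\|R_n\|}{\lambda_P(\one)},
\qquad R_n=\frac1n\sum_{i=1}^n (Z_i-EZ_i).
\end{equation}
The $Z_i$ are i.i.d.\ with $\|Z_i\|\le\pi/2$, so $R_n\to0$ almost surely by
the usual strong law. (Explicitly, $E\|R_n\|^2\le\pi^2/(4n)$, so
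$\sum_j\|R_{j^2}\|^2<\infty$ almost surely, and boundedness gives
$\|R_n-R_{j^2}\|=O(1/j)$ for $j^2\le n<(j+1)^2$.) Also $\bar s\to E(\bar s)$
almost surely. The claim follows from (\ref{eq:template}) and Lemma
\ref{lem:cont}. \done

The same computation recovers the signal itself.

\begin{theorem}\label{th:signal}
Under the hypotheses of Theorem \ref{th:center}, almost surely,
\[
\frac1n\sum_{i=1}^n\tilde f_i\longrightarrow E(\bar c)\,g+E(\bar e)
\quad\text{uniformly on }[0,1].
\]
\end{theorem}
{\bf Proof:} By (\ref{eq:template}) and Lemma \ref{lem:align},
$\gamma_i^*=\gamma_i^{-1}\circ\beta_n^{-1}$. The left side therefore equals
$\bar c\,(g\circ\beta_n^{-1})+\bar e$. We showed above that
$\psi_{\beta_n}\to\one$ almost surely. Apply Lemma \ref{lem:cont} to $g$, and
the strong law to $\bar c$ and $\bar e$. \done

\noindent{\bf Illustration.} The following example, which the proofs do not
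use, shows that the hypotheses allow warpings spread beyond every ball of
radius less than $\pi/2$. Let $y_1$ be the normalization of
$t\mapsto\exp(\kappa\cos2\pi(t-U))$, where $U$ is uniform on $[0,1]$ and
$\kappa$ is an independent exponential variable. Since $\inner{\one}{y_1}$
does not depend on $U$, averaging over $U$ gives $A_P(\one)=\lambda\one$ with
$\lambda>0$. The function $\arccos^2$ is convex, because $-2w$ increases.
Hence
\[
F_P(x)-F_P(\one)\ge-2\inner{A_P(\one)}{x-\one}=\lambda\|x-\one\|^2,
\]
and $\gamma_{id}$ is the population mean. As $\kappa\to\infty$, the mass of
$y_1^2$ concentrates near $U$ modulo $1$, so $\inner{o}{y_1}\to0$ for each
$o\in\ltwo$. No ball of radius less than $\pi/2$ in the sphere has full
probability.

\section{Discussion}

The consistency theorem reduces to the quadratic identity (\ref{eq:pyth}), the
formula (\ref{eq:template}) for the template, and the bound (\ref{eq:bound}).
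The proof differentiates the cost once, uses compactness only in finite
dimensions, and applies the law of large numbers only to ordinary averages.
It needs no Hessian, curvature comparison, weak topology or empirical process.

The bound (\ref{eq:bound}) also gives a rate for the mean warping. By
Corollary \ref{cor:stable}, $\psi_{\beta_n}$ is a continuous, hence
measurable, function of $y_1,\dots,y_n$. For every $n$,
\[
E\|\psi_{\beta_n}-\one\|^2\le\frac{\pi^2}{n\,(E[\theta\cot\theta])^2},
\qquad\theta=d_{FR}(\gamma_{id},\gamma_1^{-1}),
\]
where $\theta\cot\theta$ is read as $1$ at $\theta=0$. As in \cite{SWKKM}, the
results concern constant $e_i$ and exact minimizers. They do not address
time-varying noise or the numerical methods used to compute the minimizers.

\appendix

\section{Proofs of Lemmas \ref{lem:two} and \ref{lem:exist}}

{\bf Proof of Lemma \ref{lem:two}}: (a) Since $w$ is decreasing,
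\[
\inner{A_P(m)-A_P(x)}{m-x}
=\int\big(w(\inner my)-w(\inner xy)\big)
\big(\inner my-\inner xy\big)\,P(dy)\le0 .
\]
(b) For $t\ge0$, the curve $x_t=(m+tx)/\|m+tx\|$ lies in $\Psi$. It starts at
$m$ with velocity $x-\inner xm m$. The derivative $-2w$ of $\arccos^2$ is
bounded, so we may differentiate under the integral. Local minimality gives
\[
0\le\frac{d}{dt}\Big|_{t=0^+}F_P(x_t)=-2\inner{A_P(m)}{x-\inner xm m}.
\]
That is, $\inner{A_P(m)}{x}\le\lambda_P(m)\inner xm$. Therefore
\[
\inner{A_P(m)}{m-x}\ge\lambda_P(m)\big(1-\inner xm\big)
=\tfrac12\lambda_P(m)\|m-x\|^2 . \qquad\Box
\]

\noindent
{\bf Proof of Lemma \ref{lem:exist}}: Let $y_i=\psi_{\alpha_i}$, let $Q$ be
their empirical measure, and let $C=\{\sum_i a_iy_i:a_i\ge0\}$. This finitely
generated cone is closed and finite-dimensional, so its unit vectors form a
compact set $K\subset\Psi$.

Given $x\in\Psi$, let $p$ be the nearest point of $C$ to $x$. Projection onto
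$C$ is nonexpansive and fixes $0$, so $\|p\|\le1$. Since $p+ty_i\in C$ for
$t\ge0$, we have $\inner{x-p}{y_i}\le0$, that is,
$\inner p{y_i}\ge\inner x{y_i}>0$. Thus $p\ne0$, and $p/\|p\|\in K$ is at
least as close as $x$ to every $y_i$. A minimizer of the continuous function
$F_Q$ on $K$ therefore minimizes it on all of $\Psi$. Corollary
\ref{cor:stable} shows that there is no other Karcher mean.

Finally, $\psi_{\alpha\circ\gamma}=(\psi_\alpha,\gamma)$. By
(\ref{eq:action}), the bijection $\alpha\mapsto\alpha\circ\gamma$ of $\Gamma$
preserves $d_{FR}$, so it carries Karcher means to Karcher means. \done

\section{Proofs of Lemmas \ref{lem:align} and \ref{lem:cont}}

{\bf Proof of Lemma \ref{lem:align}}: Put $u=(q_g,\alpha)$ and
$v=(q_g,\gamma_i\circ\gamma)$. Both have norm $\|q_g\|$, so the squared
objective is
\[
\|\bar su-s_iv\|^2=(\bar s-s_i)^2\|q_g\|^2+\bar ss_i\|u-v\|^2 .
\]
The choice $\gamma=\gamma_i^{-1}\circ\alpha$ makes $v=u$. Hence it is a
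minimizer, and every minimizer has $v=u$. Integrating $v^2=u^2$ over $[0,t]$
gives $V(\gamma_i(\gamma(t)))=V(\alpha(t))$, where $V(t)=\int_0^t|\dot g|$.
By hypothesis $V$ is strictly increasing, so $\gamma_i\circ\gamma=\alpha$.
\done

\noindent
{\bf Proof of Lemma \ref{lem:cont}}: We have
$\|(q,\beta_n^{-1})-q\|=\|q-(q,\beta_n)\|$ and
$\|h\circ\beta_n^{-1}-h\|_\infty=\|h-h\circ\beta_n\|_\infty$, so it suffices
to treat $\beta_n$ in place of its inverse. Write $\psi_n=\psi_{\beta_n}$.
Then
\[
\|\beta_n-\gamma_{id}\|_\infty\le\int_0^1|\psi_n^2-1|
\le2\|\psi_n-\one\|\to0 .
\]
For continuous $h$, uniform continuity gives
$\|h\circ\beta_n-h\|_\infty\to0$. Consequently
\[
\|(h,\beta_n)-h\|\le\|h\circ\beta_n-h\|_\infty
+\|h\|_\infty\|\psi_n-\one\|\to0 .
\]
For $q\in\ltwo$, (\ref{eq:action}) now gives
$\limsup_n\|(q,\beta_n)-q\|\le2\|q-h\|$ for every continuous $h$. Continuous
functions are dense in $\ltwo$, so the limit is zero. \done

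\end{document}
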